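# The Price of Privacy in Regularized Maximum Entropy Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudík, Phillips and Schapire showed that regularized maximum entropy (maxent), given $m$ samples and binary features of VC-dimension $d$, comes within about $B\sqrt{d/m}$ of the log loss of every Gibbs distribution whose weights have $\ell_1$-norm at most $B$. Their bound holds for every target on every finite sample space. We ask whether it survives when the samples must be kept confidential. For threshold features and a known bound $B$, it does. For general features, the price of privacy is set by the misspecification $K$, the relative entropy from the target to the competing Gibbs distribution. For known $B\ge1$ and $\varepsilon\le1$, we give an $\varepsilon$-differentially private estimator with expected excess loss $\tilde O\big(B\sqrt{d(1+K)/(\varepsilon m)}+B^2d/(\varepsilon m)\big)$. It is not computationally efficient, and its output need not be a Gibbs distribution. For $d\ge2$ and $K\ge1$ this rate, capped at the trivial value $B$, is optimal up to logarithmic factors. Finally, even under approximate privacy with $\delta\le10^{-4}/m^2$, no nontrivial guarantee holds uniformly over all targets and all feature sets of VC-dimension two.

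## 1 Introduction

Maxent estimates a distribution by the most uniform one that agrees with the data on the averages of some features. Dudík, Phillips and Schapire [9] studied the version in which the agreement is only approximate, which amounts to $\ell_1$-regularized maximum likelihood over Gibbs distributions. For binary features of VC-dimension $d$, they proved that its log loss exceeds that of any Gibbs distribution with weights $\lambda$ by $\tilde O(\|\lambda\|_1\sqrt{d/m})$. This guarantee assumes nothing about the target, and does not deteriorate when the sample space is refined.

Their application was the mapping of a species from the sites where it has been observed. For a rare species these sites may need protection, and the fitted model can disclose them. With threshold features and a common constraint width, for example, the fitted density jumps only next to values taken by individual samples. It is therefore natural to ask for the same guarantee from a differentially private estimator [10].

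Experience with classification suggests that this is hopeless. Thresholds on a single variable can be neither released nor learned privately from a number of samples independent of the domain [6, 3]. A density estimator, however, has an option that a classifier lacks. If it cannot locate a small region precisely, it can raise the density on a much larger one at almost no cost. In this paper we determine how far this option goes. All of our estimators are given a bound $B\ge1$ on the norm of the competing weights.

In Section 3 we show, with standard tools, that for threshold features privacy adds only a term of lower order in $m$. Our main result, in Section 4, is an $\varepsilon$-private estimator for arbitrary binary features with expected excess loss
$$\tilde O\left(B\sqrt{\frac{d(1+K)}{\varepsilon m}}+\frac{B^2d}{\varepsilon m}\right),$$
where $\varepsilon\le1$ and $K$ is the relative entropy from the target to the competitor. The estimator does not need to know $K$. It is not efficient, and its output need not be a Gibbs distribution. For $n$ features with values in $[0,1]$, a variant achieves the same bound with $\ln n$ in place of $d$ and with no $K$.

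In Section 5 we prove a matching lower bound for $d\ge2$ and $K\ge1$. Thus misspecification, which plays no role in the guarantee of [9], costs a factor $\sqrt K$ under privacy, until the trivial bound $B$ is reached. In Section 6 we show that allowing a small $\delta>0$ does not restore a uniform guarantee. The features used there are the paths of an expander graph.

Private regularized maxent appears as an example in Chaudhuri and Sarwate [8], for a fixed set of linearly independent features. The closest general-purpose method for our objective is private Frank–Wolfe [23, 4]. Under pure privacy, its standard analysis bounds the error after $T$ steps by a multiple of $B^2/T+BT\ln n/(\varepsilon m)$, which gives $B^{3/2}\sqrt{(\ln n)/(\varepsilon m)}$. Our bounds are linear in $B$ in the leading term, and the bound for VC classes does not involve $n$.

Privately selected multiplicative updates were used by Hardt, Ligett and McSherry [14]. Covers built from a reference distribution appear in [7, 2, 13], where the reference equals the data distribution or has a bounded density ratio to it. We assume neither. Selecting from a random family of candidates follows Beimel, Nissim and Stemmer [5].

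In total variation, Afzali et al. [1] recently showed that learnable classes of distributions remain learnable under approximate privacy. Section 6 shows that for excess log loss, the private sample size cannot be bounded in terms of the non-private one. Recent lower bounds for private classification [22, 24] concern a different task, as the case of thresholds illustrates.

## 2 Maximum Entropy with Privacy Constraints

Let $X$ be a finite set with uniform distribution $u$, and let $f_1,\dots,f_n:X\to[0,1]$ be features. We observe $m$ independent samples from an unknown target $\pi$. We write $\pi[f]$ for an expectation, $\tilde\pi$ for an empirical distribution, and $x_+$ for $\max(x,0)$. The Gibbs distributions are
$$q_\lambda=u\,e^{\lambda\cdot f}/Z_\lambda,\qquad Z_\lambda=u[e^{\lambda\cdot f}].$$
The log loss is $L_\pi(q)=-\pi[\ln q]$, and $L_\pi(\lambda)$ means $L_\pi(q_\lambda)$. The relative entropy is $\mathrm{RE}(\pi\|q)=\pi[\ln(\pi/q)]$.

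Throughout, $B\ge1$, $0<\varepsilon\le1$ and $\Lambda=\{\lambda:\|\lambda\|_1\le B\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $\lambda\in\Lambda$ we have $|\ln Z_\lambda|\le B$ and $|\ln(q_\lambda/u)|\le B$. In particular, the estimate $u$ has excess loss at most $B$.

An estimator is *$(\varepsilon,\delta)$-private* if, for any two inputs that differ in one sample, the corresponding output laws satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. When $\delta=0$ it is *$\varepsilon$-private*. We use the following known results.

**Relaxed maxent** [9, Theorem 1]. Suppose $|z_j-\pi[f_j]|<\beta$ for all $j$. Then $\ln Z_\lambda-\lambda\cdot z+\beta\|\lambda\|_1$ has a minimizer $\hat\lambda$, and
$$L_\pi(\hat\lambda)\le L_\pi(\lambda)+2\beta\|\lambda\|_1\quad\text{for all }\lambda.\tag{1}$$
The inequality is stated in [9] for $z_j=\tilde\pi[f_j]$, and the proof applies to any $z$. The strict hypothesis makes the objective coercive.

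**The exponential mechanism** [20]. Let $P$ be a prior that does not depend on the samples, and let $S(\omega)$ be a score that one sample can change by at most $s$. Drawing $\omega$ with probability proportional to $P(\omega)e^{\varepsilon S(\omega)/(2s)}$ is $\varepsilon$-private. If $P$ is uniform on $M$ candidates, the expected score is within $(2s/\varepsilon)\ln M$ of the best.

**Rademacher averages** [18]. For a class $\mathcal G$ and independent uniform signs $\sigma_i$, let
$$\mathcal R_t(\mathcal G)=\max_{x_1,\dots,x_t}\mathbb E\sup_{g\in\mathcal G}\frac1t\sum_i\sigma_ig(x_i).$$
This is subadditive under sums of classes. It is unchanged by taking convex hulls or adding a fixed function. Composition with an $\ell$-Lipschitz map multiplies it by at most $\ell$. For $t$ samples, both $\mathbb E\sup_g(\tilde\pi[g]-\pi[g])$ and $\mathbb E\sup_g(\pi[g]-\tilde\pi[g])$ are at most $2\mathcal R_t(\mathcal G)$.

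**VC classes** [16, 18]. Let the features be binary with VC-dimension at most $d$, where $d\ge1$. For every distribution $q$ and $\eta\le1$ there is a *net* of at most $(C/\eta)^d$ features such that each $f_j$ has a representative $f_j'$ in the net with $q[|f_j-f_j'|]\le\eta$. Moreover,
$$\mathcal R_t(\{\pm f_1,\dots,\pm f_n,\pm1\})\le C\sqrt{d/t}.\tag{2}$$
For arbitrary features with values in $[0,1]$, Eq. (2) holds with $d=\ln(3n)$.

## 3 Bounding the Loss for Threshold Features

Threshold features can be rounded outward to a grid chosen before the data are seen. It then suffices to run relaxed maxent on noisy averages.

**Theorem 1.** *Let the features be all thresholds on $k$ real variables. Let $0<\gamma\le1/2$ and $s=B+\ln(km/\gamma)$. There is an $\varepsilon$-private estimator $\hat\lambda$ such that, for every $\pi$, with probability at least $1-\gamma$, all $\lambda\in\Lambda$ satisfy*
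$$L_\pi(\hat\lambda)\le L_\pi(\lambda)+C\|\lambda\|_1\left(\sqrt{\frac{\ln(k/\gamma)}m}+\frac{ks^3}{\varepsilon m}\right)+\frac1m.$$

*Proof.* Let $\eta=e^{-3B}/m$. The thresholds on one variable form a chain of sets. For each integer $i$, keep the smallest and the largest of those whose $u$-measure lies in $[i\eta,(i+1)\eta)$.

Given $\lambda\in\Lambda$, move each positive weight to the largest set of its group and each negative weight to the smallest. The resulting $\lambda'$ has $\|\lambda'\|_1\le\|\lambda\|_1$. The function $g=(\lambda'-\lambda)\cdot f$ satisfies $0\le g\le B$ and $u[g]\le B\eta$. Hence
$$Z_{\lambda'}/Z_\lambda=q_\lambda[e^g]\le1+e^{2B}B\eta\le1+1/m,$$
and so $L_\pi(\lambda')\le L_\pi(\lambda)+1/m$ for every $\pi$.

We release the averages of the kept features by the tree method of [11]. The kept sets of one variable cut $X$ into $O(1/\eta)$ consecutive cells, which we take as the leaves of a binary tree with $\ell=O(s)$ levels. Changing one sample changes at most $2k\ell$ node counts, each by one. Adding Laplace noise of scale $2k\ell/\varepsilon$ to every count is therefore $\varepsilon$-private [10].

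With probability $1-\gamma/2$, all noise terms are $O(ks^2/\varepsilon)$. Each kept set is a disjoint union of at most $\ell$ nodes, so its average is perturbed by $O(ks^3/(\varepsilon m))$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\gamma/2$ all sampling errors are at most $\sqrt{\ln(4k/\gamma)/(2m)}$. Run relaxed maxent on the kept features, with $\beta$ equal to twice the sum of these two errors, returning $0$ if there is no minimizer. Eq. (1), applied to $\lambda'$, gives the claim. ∎

## 4 A Sequential-update Algorithm and Performance Proof

A general VC class cannot be rounded outward. A net is a poor substitute, because the target may be concentrated exactly where the net is wrong. In addition, one sample can change the log likelihood ratio of two competitors by order $B$, which makes private selection among Gibbs distributions expensive.

We handle both problems by improving an estimate $q$ in rounds. The log ratio between a competitor and $q$ is split into two parts. The first is sparse and has logarithmic range, so it can be selected cheaply. The second, which we call the remainder, is appreciable only on sets of tiny $q$-measure. We do not estimate the remainder. We only cover its level sets.

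**Theorem 2.** *Let the features be binary with VC-dimension at most $d$, where $d\ge1$. Let $m\ge2$ and*
$$\rho=B(\ln m)^2\sqrt{d/(\varepsilon m)}.$$
*There is an $\varepsilon$-private estimator $\hat q$ such that, for every $\pi$ and every $\lambda\in\Lambda$, with $K=\mathrm{RE}(\pi\|q_\lambda)$,*
$$\mathbb E\,\big(L_\pi(\hat q)-L_\pi(\lambda)\big)_+\le C\big(\rho\sqrt{1+K}+\rho^2\big).$$

If $m$ is below an absolute constant, or if $B>m$, the estimate $u$ satisfies this bound. We therefore assume that $m$ is large and $B\le m$.

Let $a=1+3\ln m$. The *levels* are the numbers $b=2^i/m$, $i=0,1,\dots$, that are at most $B+2a$. Let $N$ be one more than the number of levels, so $N=\Theta(\ln m)$. Set
$$J=\lceil128N\ln m\rceil,\qquad m'=\lfloor m/J\rfloor,\qquad \alpha=NB\sqrt{\frac d{\varepsilon m'}},\qquad T=\left\lceil\frac{B^2}\alpha\right\rceil.$$
Note that $NB/m\le\alpha\le C\rho$.

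The remaining objects depend on the current estimate $q$, which will always satisfy $q\ge u/m$. Fix a net under $q$ with $\eta=e^{-2a}/m^2$. For $\lambda\in\Lambda$ define
$$h_\lambda=\ln\frac{q_\lambda}q,\qquad w_\lambda=\sum_j|\lambda_j|\,|f_j-f_j'|,\qquad v_\lambda=(h_\lambda-a+1)_++\min(w_\lambda,2a).$$
The function $v_\lambda$ is the remainder. Since $h_\lambda\le B+\ln m$, we have $0\le v_\lambda\le B+2a$.

Call $g$ *$T$-sparse* if it is an average of $T$ functions, not necessarily distinct, of the form $\pm2Bf_j'$ or $\pm2B$. Let $\Phi$ consist of the zero function and all functions $g+\ln(u/q)$, clipped to $[-a,a]$, for which $g$ is $T$-sparse.

For each level $b$ we define a prior $P_b$ on subsets of $X$. Draw $t_b=\lceil(16C_1B/b)^2d\rceil$ independent points from $q$, where $C_1$ is the constant of Lemma 1 below. If some $\lambda'\in\Lambda$ has $v_{\lambda'}\ge b$ at all of these points, choose one by a fixed rule and return $A=\{v_{\lambda'}\ge b/2\}$. Otherwise return $\emptyset$.

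The algorithm is shown in Figure 1.

> **Input:** features, samples $x_1,\dots,x_m$, parameters $B$ and $\varepsilon$
>
> Let $q=u$. For each of $J$ disjoint batches of $m'$ samples, with empirical distribution $\tilde\pi$:
>
> 1. Perform one of the following $N$ steps, chosen uniformly at random.
>    - *Sparse step.* Draw $\varphi\in\Phi$ with probability proportional to $\exp\big(\frac{\varepsilon m'}{4a}(\tilde\pi[\varphi]-\ln q[e^\varphi])\big)$.
>    - *Covering step at level $b$.* Draw $A$ with probability proportional to $P_b(A)\exp(\varepsilon m'\tilde\pi(A)/2)$, and let $\varphi=(b/4)\mathbf 1_A$.
> 2. Replace $q$ by $(1-1/m)\,qe^\varphi/q[e^\varphi]+u/m$.
>
> **Output:** $\hat q=q$

**Fig. 1.** A private sequential-update algorithm.

Each sample enters a single exponential mechanism, so the algorithm is $\varepsilon$-private. Tilting $q$ by $\varphi$ lowers its loss by the *gain*
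$$G(\varphi)=\pi[\varphi]-\ln q[e^\varphi].$$
We first show that remainders are small under $q$ and form a simple class.

**Lemma 1.** *For all $\lambda\in\Lambda$, $q[e^{v_\lambda/2}-1]\le1/m$. Moreover, $\mathcal R_t(\{v_\lambda:\lambda\in\Lambda\})\le C_1B\sqrt{d/t}$ for an absolute constant $C_1$.*

*Proof.* By convexity, $e^{v_\lambda/2}-1\le\frac12\big(e^{h_\lambda-a+1}+e^{2a}w_\lambda\big)$. The first claim follows because $q[e^{h_\lambda}]=1$ and $q[w_\lambda]\le B\eta$.

For the second, $h_\lambda-\ln(u/q)=\lambda\cdot f-\ln Z_\lambda$ lies in $2B$ times the convex hull of $\{\pm f_j,\pm1\}$. Also, $w_\lambda$ lies in $B$ times the convex hull of the functions $|f_j-f_l|$. Now apply Eq. (2) and the rules for Rademacher averages. ∎

Call a set $A$ *$b$-safe* if $q(A)(e^{b/4}-1)\le2/m$. By Lemma 1, $P_b$ is supported on $b$-safe sets. For such a set,
$$G\big((b/4)\mathbf 1_A\big)\ge(b/4)\pi(A)-2/m.\tag{3}$$
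So a covering step can do almost no harm.

From now on, fix $\lambda\in\Lambda$, drop it from the subscripts, and let
$$\Delta=\pi[h]=L_\pi(q)-L_\pi(\lambda).$$
The sparse step recovers the part of $\Delta$ that is not due to the remainder.

**Lemma 2.** *The sparse step has gain at least $(\Delta-\pi[v])_+-Y$, for a random variable $Y\ge0$ with $\mathbb EY\le C(\alpha+\alpha^2)$.*

*Proof.* Let $h'=\lambda\cdot f'-\ln Z_\lambda+\ln(u/q)$, so that $|h-h'|\le w$. We use Maurey's sampling argument [21]. The function $\lambda\cdot f'-\ln Z_\lambda$ is a convex combination of the functions $\pm2Bf_j'$ and $\pm2B$. Averaging $T$ independent draws from this combination gives a $T$-sparse $g$ with $g+\ln(u/q)=h'+\xi$. At each point of $X$,
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le4B^2/T,\qquad\mathbb Ee^{\pm\xi}\le e^{2B^2/T},\tag{4}$$
the last by Hoeffding's lemma.

Let $\varphi\in\Phi$ be the clipped version of $h'+\xi$. Then $\varphi\ge-a$, and
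$$\varphi\ge\min(h',a-1)+\min(\xi,1)\ge\min(h',a-1)+\xi-\xi^2/4.$$
Writing $\chi$ for clipping to $[-a,a-1]$, we obtain
$$\mathbb E\varphi\ \ge\ \chi(h')-B^2/T\ \ge\ \chi(h)-\min(w,2a)-B^2/T\ \ge\ h-v-B^2/T.\tag{5}$$
In the other direction, $e^\varphi\le e^{-a}+\min(e^{h'+\xi},e^a)$, so
$$\mathbb Ee^\varphi\ \le\ e^{-a}+e^{2B^2/T}\min(e^{h'},e^a)\ \le\ e^{2B^2/T}\big(e^{-a}+e^h+e^aw\big).\tag{6}$$
The last step uses that $x\mapsto\min(e^x,e^a)$ is $e^a$-Lipschitz. By Eq. (6), $\mathbb E\,q[e^\varphi]\le e^{2B^2/T}(1+2/m)$. Eq. (5) and Jensen's inequality then give $\mathbb EG(\varphi)\ge\Delta-\pi[v]-3B^2/T-2/m$. Since also $0\in\Phi$,
$$\max_\Phi G\ge(\Delta-\pi[v])_+-C\alpha.$$

The score in the sparse step has sensitivity $2a/m'$. Hence the selected function falls short of $\max_\Phi G$, in expectation, by at most
$$\frac{4a\ln|\Phi|}{\varepsilon m'}+\mathbb E\max_{\varphi\in\Phi}\big(\tilde\pi[\varphi]-\pi[\varphi]\big).$$
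Since $\ln|\Phi|\le CTd\ln m$, the first term is at most $CT\alpha^2/B^2\le C(\alpha+\alpha^2)$. By Eq. (2), the second is at most $CB\sqrt{d/m'}+a/\sqrt{m'}\le C\alpha$, where $a/\sqrt{m'}$ accounts for adjoining the zero function. ∎

It remains to recover $\pi[v]$. Let $\mu_b=\pi(v\ge b)$. When $\mu_b>0$, let $\pi_b$ be $\pi$ conditioned on $\{v\ge b\}$. The next lemma says that points simulated from $q$ have a reasonable chance of producing a set that covers half of $\pi_b$. This is the only place where misspecification enters.

**Lemma 3.** *Let $D=\mathrm{RE}(\pi\|q)$. If $\mu_b>0$, then*
$$P_b\big(\pi(A)\ge\mu_b/2\big)\ge\tfrac14\exp\big(-2t_b(D+1)/\mu_b\big).$$

*Proof.* Suppose first that the $t_b$ points are drawn from $\pi_b$ instead of $q$. Then a suitable $\lambda'$ exists, since $\lambda$ is one. Let $\psi$ equal $1$ on $(-\infty,b/2]$, equal $0$ on $[b,\infty)$, and be linear in between. The function $\psi(v_{\lambda'})$ vanishes at the drawn points, and $\pi_b(X\setminus A)\le\pi_b[\psi(v_{\lambda'})]$. By Lemma 1,
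$$\mathbb E\,\pi_b(X\setminus A)\le2\cdot(2/b)\cdot C_1B\sqrt{d/t_b}\le1/4.$$
So the event $S=\{\pi(A)\ge\mu_b/2\}$ has probability at least $1/2$ under this way of drawing.

We now change the measure. The points with $v<b$ contribute at least $\pi(v<b)-q(v<b)\ge-\mu_b$ to $D$. Therefore
$$\mathrm{RE}(\pi_b\|q)\le\frac{D+\mu_b}{\mu_b}+\ln\frac1{\mu_b}\le\frac{D+1}{\mu_b}.$$
The data processing inequality, applied to $S$, gives $t_b\,\mathrm{RE}(\pi_b\|q)\ge\frac12\ln(1/P_b(S))-\ln2$. The lemma follows. ∎

**Lemma 4.** *Suppose $P_b(\pi(A)\ge\mu/2)\ge e^{-\kappa}$ and $\varepsilon m'\mu\ge128(\kappa+1)$. Then, with probability at least $1/2$, the covering step selects a set with $\pi(A)\ge\mu/8$.*

*Proof.* Let $P'$ be $P_b$ conditioned on $\pi(A)\ge\mu/2$. The average of $m'\tilde\pi(A)$ over $A\sim P'$ is a sum of $m'$ independent $[0,1]$-valued variables, and its mean is at least $m'\mu/2$. By the Chernoff bound it is at least $3m'\mu/8$, except with probability $e^{-m'\mu/64}$. When it is, Jensen's inequality shows that the total weight $\sum_AP_b(A)e^{\varepsilon m'\tilde\pi(A)/2}$ is at least $e^{-\kappa+3\varepsilon m'\mu/16}$.

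Since $e^{\varepsilon/2}-1\le\varepsilon$, the sets with $\pi(A)<\mu/8$ have expected total weight at most $e^{\varepsilon m'\mu/8}$. One of them is therefore selected with probability at most
$$e^{-m'\mu/64}+e^{\kappa-\varepsilon m'\mu/16}\le e^{-2}+e^{-8}<1/2.\qquad∎$$

*Proof of Theorem 2.* Condition on the earlier rounds. Call a level $b$ *heavy* if $\mu_b>0$ and Lemma 4 applies with $\mu=\mu_b$ and the value of $\kappa$ given by Lemma 3. Call it *light* otherwise.

A light level satisfies $\varepsilon m'\mu_b^2\le Ct_b(D+1)$. We have $b\sqrt{t_b}\le CB\sqrt d+b$, and the levels sum to at most $2(B+2a)$. Hence
$$\sum_{b\text{ light}}b\mu_b\le C\alpha\sqrt{1+D}.\tag{7}$$

Let $\Delta'$ be the excess loss after the round, and let $G$ be the gain of the selected function. Mixing with $u$ costs at most $2/m$, so
$$\Delta'_+\le\Delta_+-\min(G,\Delta_+)+2/m.\tag{8}$$
By Lemma 2, Lemma 4 and Eq. (3), the expectation of $\min(G,\Delta_+)$ is at least

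- $(\Delta-\pi[v])_+-C(\alpha+\alpha^2)$ for the sparse step;
- $\frac1{64}\min(b\mu_b,\Delta_+)-2/m$ for a heavy level $b$;
- $-2/m$ for a light level.

Because the levels are dyadic, $v\le1/m+\sum_bb\,\mathbf 1\{v\ge b\}$. Thus
$$\sum_b\min(b\mu_b,\Delta_+)\ge\min(\pi[v],\Delta_+)-1/m.$$
Also, $(\Delta-\pi[v])_++\min(\pi[v],\Delta_+)=\Delta_+$. Together with Eq. (7), these facts show that the $N$ expectations sum to at least
$$\frac{\Delta_+}{64}-C\big(\alpha\sqrt{1+D}+\alpha^2\big)\ \ge\ \frac{\Delta_+}{128}-C\big(\alpha\sqrt{1+K}+\alpha^2\big).\tag{9}$$
Eq. (9) uses $D=K+\Delta$ and $C\alpha\sqrt{\Delta_+}\le\Delta_+/128+32C^2\alpha^2$. The step is chosen uniformly, so Eq. (8) gives
$$\mathbb E\Delta'_+\le\Big(1-\frac1{128N}\Big)\Delta_++\frac CN\big(\alpha\sqrt{1+K}+\alpha^2\big).$$
Initially $\Delta_+\le B$. After $J$ rounds its expectation is at most $B/m+C(\alpha\sqrt{1+K}+\alpha^2)$, which proves the theorem. ∎

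If a dependence on $\ln n$ is acceptable, counting can replace Lemma 3, and the misspecification drops out.

**Theorem 3.** *For any $n$ features with values in $[0,1]$ and any $m\ge2$, let $\rho=B(\ln m)^2\sqrt{\ln(3n)/(\varepsilon m)}$. There is an $\varepsilon$-private estimator such that, for every $\pi$ and every $\lambda\in\Lambda$,*
$$\mathbb E\,\big(L_\pi(\hat q)-L_\pi(\lambda)\big)_+\le C(\rho+\rho^2).$$

*Proof.* Use the same algorithm with $d=\ln(3n)$ and $f_j'=f_j$, so that $w=0$ and $h'=h$. Only the priors change. For a level $b$, let $y=b+a-1$ and $T_b=\lceil16B^2/y\rceil$. Consider $\emptyset$ and the sets $\{g+\ln(u/q)\ge y/2\}$ for which $g$ is $T_b$-sparse. Let $P_b$ be uniform on those that are $b$-safe.

Suppose $\mu_b>0$. Draw $g$ as in Lemma 2, with $T_b$ terms, so that $A=\{h+\xi\ge y/2\}$. On $\{v\ge b\}$ we have $h\ge y$. Eq. (4) and Markov's inequality give
$$\mathbb E\,q(A)\le e^{-3y/8},\qquad\mathbb E\,\pi_b(X\setminus A)\le e^{-3y/8}.$$
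Since $e^{-3y/8}\le e^{-b/4}/m$, some outcome $A$ is $b$-safe and has $\pi_b(A)\ge1/2$.

We may therefore take $\kappa=CT_bd$ in Lemma 4. A light level now satisfies $b\mu_b\le C(B^2+b)d/(\varepsilon m')$, so the right side of Eq. (7) becomes $C\alpha^2$. The rest of the proof is unchanged, and $D$ no longer appears. ∎

## 5 A Matching Lower Bound

Both terms in Theorem 2 are necessary. The proof is a packing argument in the style of [15]. Like Feldman and Xiao [12], we take the features from a finite geometry.

**Theorem 4.** *Let $d\ge2$, $K\ge1$ and $m\ge1$. There are a finite $X$ and binary features of VC-dimension at most $d$ with the following property. For every $\varepsilon$-private estimator there are $\pi$ and $\lambda\in\Lambda$ with $\mathrm{RE}(\pi\|q_\lambda)\le K$ such that, with probability at least $1/2$,*
$$L_\pi(\hat q)-L_\pi(\lambda)\ge c\,\min\left\{B,\ B\sqrt{\frac{dK}{\varepsilon m}}+\frac{B^2d}{\varepsilon m}\right\}.$$

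*Proof.* Set
$$x=\frac d{\varepsilon m},\qquad\mu=\frac1{100}\min\{1,\sqrt{Kx}+Bx\},\qquad s=\frac K{4\mu}.$$
Then $s\ge25$, so $e^{-s}\le1/(16s)\le\mu/4$. Choose a prime $p$ between $e^{B+s}$ and $2e^{B+s}$.

Let $X=\mathbb F_p^{d+1}$, and let the features be the indicators of the hyperplanes through the origin. There are at least $p^d$ of them. Under $u$ they have mean $1/p$ and are pairwise independent. A shattered set is linearly independent and lies in a hyperplane, so the VC-dimension is at most $d$.

For a hyperplane $H$ with uniform distribution $u_H$, let $\pi_H=(1-\mu)u+\mu u_H$, and let $\lambda$ put weight $B$ on $H$. Then
$$\pi_H[\ln(q_\lambda/u)]\ge\mu B-e^{-s}\ge3\mu B/4.\tag{10}$$
By convexity, $\mathrm{RE}(\pi_H\|u)\le\mu\ln p$. Subtracting the first inequality of Eq. (10) gives
$$\mathrm{RE}(\pi_H\|q_\lambda)\le\mu(s+\ln2)+e^{-s}\le K.$$

Call $q$ *good for $H$* if $\pi_H[\ln(q/u)]\ge\mu B/2$. By Eq. (10), a distribution that is not good has excess loss at least $\mu B/4$. Suppose $q$ is good for $t\ge1$ hyperplanes, and let $\bar\pi$ be the average of their targets. Then
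$$\frac{\mu B}2\le\bar\pi\Big[\ln\frac qu\Big]\le\mathrm{RE}(\bar\pi\|u)\le u\Big[\Big(\frac{\bar\pi}u-1\Big)^2\Big]=\frac{\mu^2(p-1)}t,$$
where the equality uses pairwise independence. Hence $t\le p$. So there is an $H$ for which the estimator, run on samples from $u$, is good with probability at most $p^{1-d}\le p^{-d/2}$.

Samples from $u$ and from $\pi_H$ can be coupled so that they differ in more than $4\mu m$ positions with probability at most $1/4$. Applying privacy once for each differing position, the estimator run on samples from $\pi_H$ is good for $H$ with probability at most
$$1/4+e^{4\varepsilon\mu m}p^{-d/2}.\tag{11}$$
If $\sqrt{Kx}\ge Bx$, then $\mu^2\le Kx/2500$, which gives $16\mu\le xs$. Otherwise $16\mu\le xB$. In both cases $4\varepsilon\mu m\le(d/4)\ln p$. Thus Eq. (11) is at most $1/4+p^{-d/4}<1/2$. ∎

Theorems 2 and 4, together with the estimate $u$, determine the minimax value of $\mathbb E(L_\pi(\hat q)-L_\pi(\lambda))_+$ over feature sets of VC-dimension at most $d$. They agree to within a factor $O(\ln^4m)$ for all $d\ge2$, $K\ge1$, $B\ge1$, $\varepsilon\le1$ and $m\ge2$.

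## 6 Approximate Privacy

Packing bounds often disappear when $\delta>0$, so one might hope that approximate privacy restores a guarantee depending only on $B$, $d$ and $m$. We show that no such guarantee improves on ignoring the data.

**Theorem 5.** *For every $m\ge1$, $B\ge1$ and $g>0$, there are a finite $X$ and binary features of VC-dimension at most $2$ with the following property. For every $(1,\delta)$-private estimator with $\delta\le10^{-4}/m^2$, there are $\pi$ and $\lambda\in\Lambda$ such that, with probability at least $1/5$,*
$$L_\pi(\hat q)-L_\pi(\lambda)\ge B-2g.$$

The proof uses three published results.

- *Interior points* [6, Theorem 3.2]. For every $r$ there is an $I$ for which no $(1/5,\,1/(50r^2))$-private algorithm can, for every input $z\in\{1,\dots,I\}^r$, return a number in $[\min z_i,\max z_i]$ with probability at least $3/4$.
- *Subsampling* [6]. If $r\ge2m$, running a $(1,\delta)$-private algorithm on $m$ entries drawn with replacement from $r$ entries is $(6m/r,\ 4e^{6m/r}m\delta/r)$-private.
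- *Ramanujan graphs* [19]. For infinitely many $Q$ there are $Q$-regular graphs, of arbitrarily large size and girth, whose random walk operator has norm at most $\theta=2/\sqrt Q$ on functions of mean zero.

We place the interior point problem along a random path. A useful density estimate must favor some stretch of the path that carries data. It cannot anticipate where the path goes after the data end, and expansion lets us convert this into an interior point. The spectral estimates involved are of a standard kind [17].

*Proof.* Let $r=30m$, take $I$ as above, and let $\tau=1/(100I)$. Choose an integer $M$ with $e^{1-gM}\le\tau/8$, and let $H=8M/\tau$. Choose $Q\ge100IM$ so large that $\theta\le\tau/4$ and $\theta HM\le1$. Let $X$ be the vertex set of a Ramanujan graph of degree $Q$, with girth greater than $2IM$ and with $|X|\ge IMe^B/g$.

The features are the indicators of paths with at most $IM$ vertices. By the girth condition, two vertices are joined by at most one such path. So if three vertices lie on a feature, every feature containing the outer two also contains the middle one. The VC-dimension is therefore at most $2$.

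A *block* is a walk with $M$ vertices, and $\nu$ is the law of a stationary random block. Successive blocks of a stationary random walk form a Markov chain. Let $P_+$ and $P_-$ be its forward and backward kernels.

*Marked blocks are rare.* Fix a distribution $q$ and let $h=q/u$. Call a block *marked* if the product of $h$ over its $M$ positions is at least $e^{gM}$. Let $R$ be the set of marked blocks.

Let $P$ be the walk operator on $L_2(u)$, and let $W$ be multiplication by $\sqrt{\min(h,H)}$. Splitting $P$ into its action on constants and on their complement gives $\|WPW\|\le1+\theta H$. Since $\|W1\|\le1$, the expected product of $\min(h,H)$ over a block is
$$\langle W1,(WPW)^{M-1}W1\rangle\le(1+\theta H)^M\le e.$$
A block meets $\{h>H\}$ with probability at most $M/H$. Hence
$$\nu(R)\le e^{1-gM}+M/H\le\tau/4.\tag{12}$$

*Ranks.* For a set $S$ of blocks, let $\Gamma(S)$ be the set of blocks $\omega$ with $P_+(\omega,S)>\tau$ or $P_-(\omega,S)>\tau$. The map $\Gamma$ is monotone.

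Let $F(x)$ be the probability that a block starting at $x$ lies in $S$. Then $P_+(\omega,S)$ is the value of $PF$ at the last vertex of $\omega$. Under $\nu$ it therefore has mean $\nu(S)$ and variance at most $\theta^2\nu(S)$. The same holds for $P_-$ by reversibility. By Chebyshev's inequality,
$$\nu(S)\le\tau/2\quad\Longrightarrow\quad\nu(\Gamma(S))\le8\theta^2\nu(S)/\tau^2\le\nu(S)/2.\tag{13}$$

Iterate $S\mapsto R\cup\Gamma(S)$ from the empty set. The iterates increase, and by Eqs. (12) and (13) they have measure at most $\tau/2$. Their limit $U_0$ contains both $R$ and $\Gamma(U_0)$. The sets $U_{j+1}=\Gamma(U_j)$ then decrease, and by Eq. (13) they are eventually empty.

The *rank* of a block is the number of sets $U_j$ that contain it. Marked blocks have positive rank. A block of rank $j\ge1$ lies outside $\Gamma(U_{j-1})$, and a block of rank $0$ lies outside $\Gamma(U_0)$. So for every block $\omega$, if $\omega'$ is drawn from $P_+(\omega,\cdot)$ or $P_-(\omega,\cdot)$, then
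$$\Pr\big[\operatorname{rank}\omega'\ge\max(1,\operatorname{rank}\omega)\big]\le\tau.\tag{14}$$

*The reduction.* Suppose that some $(1,\delta)$-private estimator has excess loss below $B-2g$ with probability greater than $4/5$, for every $\pi$ and every $\lambda\in\Lambda$. On input $z\in\{1,\dots,I\}^r$, proceed as follows.

1. Draw a stationary walk with $IM$ vertices and cut it into blocks $\omega_1,\dots,\omega_I$.
2. Let $\pi$ be the law of a uniformly chosen position of $\omega_{z_i}$, with $i$ uniform. Run the estimator on $m$ samples from $\pi$ to obtain $\hat q$.
3. Compute the ranks defined by $\hat q$, and return an index $j$ that maximizes $\operatorname{rank}\omega_j$.

The walk does not depend on $z$. For each fixed walk, the subsampling bound shows that the procedure is $(1/5,\,1/(50r^2))$-private.

With probability at least $1-IM/Q\ge0.99$, the walk never backtracks, and so it traces out a feature. Putting weight $B$ on that feature gives
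$$\pi[\ln(q_\lambda/u)]\ge B-\ln\big(1+e^BIM/|X|\big)\ge B-g.$$
Thus, with probability at least $0.99\cdot0.8$, we have $\pi[\ln(\hat q/u)]\ge g$. In that case some block $\omega_{z_i}$ is marked.

The estimate $\hat q$ depends on the walk only through the blocks with indices in the window $[\min z_i,\max z_i]$. Given those blocks and $\hat q$, the later blocks evolve by $P_+$ and the earlier ones by $P_-$. By Eq. (14), except with probability $I\tau=0.01$, each step away from the window either lowers the rank or leaves it at zero. If this happens and the window contains a marked block, then every block of maximal rank lies in the window.

The procedure therefore returns an interior point with probability at least $0.792-0.01>3/4$, a contradiction. ∎

Theorem 2 also applies when $\delta>0$, and Theorem 5 shows that its dependence on $K$ cannot be removed altogether. We have not determined the best dependence on $K$ under approximate privacy. Nor do we know whether the rate of Theorem 2 can be attained in polynomial time.

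## References

1. M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
2. N. Alon, R. Bassily and S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.
3. N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
4. H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
5. A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
6. M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015. Full version arXiv:1504.07553.
7. K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.
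8. K. Chaudhuri and A. D. Sarwate. Privacy constraints in regularized convex optimization. arXiv:0907.1413, 2009.
9. M. Dudík, S. J. Phillips and R. E. Schapire. Performance guarantees for regularized maximum entropy density estimation. *COLT*, 2004.
10. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
11. C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
12. V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.* 44, 2015.
13. N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis of online and differentially private learning. *NeurIPS*, 2020.
14. M. Hardt, K. Ligett and F. McSherry. A simple and practical algorithm for differentially private data release. *NIPS*, 2012.
15. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
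16. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
17. S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
18. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
20. F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
21. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
22. U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
23. K. Talwar, A. Thakurta and L. Zhang. Nearly optimal private LASSO. *NIPS*, 2015.
24. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
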